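# Compressed sensing off-the-grid with subexponential features: near-optimal dependence on the dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider the recovery of $s$ spikes in dimension $d$ from $m$ random measurements by total variation minimisation. The guarantee of Poon, Keriven and Peyré requires $m$ of order $sd^3$ in their two Fourier models. We lower this to $sd$, up to logarithms, which is the number of unknowns. This follows from a general theorem for admissible kernels whose features have subexponential directional derivatives and satisfy a covering bound. One draw of the measurements recovers all Fisher-separated measures stably, with arbitrary signs. The tail condition is sharp: for tails $\exp(-t^\alpha)$ with $\alpha<1$, the worst-case number of measurements is $sd^{1/\alpha}$, up to logarithms.

## I. INTRODUCTION

Let $\mathcal X$ be a compact $d$-dimensional domain and let $\varphi_\omega:\mathcal X\to\mathbb C$ be random features, with $\omega\sim\Lambda$. For a complex measure $\mu$ and independent draws $\omega_1,\dots,\omega_m$, put
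$$F_\mu(\omega)=\int\varphi_\omega\,d\mu,\qquad \Phi\mu=m^{-1/2}\big(F_\mu(\omega_k)\big)_{k\le m}.$$
Given $y=\Phi\mu+w$ with $\|w\|_2\le\delta$, we estimate $\mu$ by
$$\hat\mu\in\arg\min_{\mu'}\ |\mu'|(\mathcal X)+\frac1{2\lambda}\|\Phi\mu'-y\|_2^2. \tag{1}$$
The *noiseless problem* minimises $|\mu'|(\mathcal X)$ subject to $\Phi\mu'=\Phi\mu$.

### A. Previous works and contributions

Separated spikes can be recovered from low-pass Fourier data [4] and, for random signs, from a random subset of these data [5]. Poon, Keriven and Peyré [1]–[3] treat general features by measuring separation in the Fisher metric. Their main result [1, Thm. 2] handles a fixed measure with arbitrary signs, using
$$m\gtrsim C_\varphi\, s\log(s)\log(N^d/\rho)$$
measurements. The constant $C_\varphi$ depends on the derivatives of the features *in the worst direction*. It has order $d^2$ in their Fourier models and $d^6$ in their Laplace model. The first arXiv version of [3] leaves the dependence on $d$ for later refinement. The work [6] relaxes the assumptions on the kernel. The sketching guarantees of [7], [8] use non-convex decoders and are quadratic in $s$.

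We show that only the tail in each *fixed* direction matters.

- Subexponential directional derivatives suffice for a bound linear in both $s$ and $d$, up to logarithms (Theorems 1 and 2). This removes the factors $d^2$ and $d^6$, and it is optimal up to logarithms (Theorem 4).
- For heavier tails we determine the exact worst-case power of $d$ (Theorem 3).
- The error bound is stronger. It controls the summed errors of the amplitudes and local first moments, and it charges a spread-out spike by its second moment rather than its mass.

Our bounds hold for all separated measures at once. We do not prove exact support recovery. For a single measure in fixed dimension, the logarithmic factors in [3] can be smaller than ours.

The proof transfers a restricted eigenvalue inequality to the sample, as [9], [10] do for bounded matrices. The principle that lower bounds tolerate heavy tails is from [11], [12]. Those works need a small-ball or moment-equivalence condition for sparse linear combinations, which Fourier features do not satisfy uniformly in $s$. We assume only tails of individual derivatives.

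## II. THE FISHER METRIC

We write $\|f\|$ for the $L^2(\Lambda)$ norm and $\|f\|_m^2=m^{-1}\sum_k|f(\omega_k)|^2$. The letters $c,C$ denote positive absolute constants.

The features are $C^2$, and we assume that differentiation commutes with expectation. The limit kernel $K(x,x')=\mathbb E[\overline{\varphi_\omega(x)}\varphi_\omega(x')]$ is real, with $K(x,x)=1$. The Fisher metric $H_x=\nabla_1\nabla_2K(x,x)$ is smooth and positive definite, with distance $d_H$. Any two points are joined by a minimising geodesic in $\mathcal X$.

For a unit tangent vector $u$ at $x$, let $D_r\varphi_\omega(x)[u]$ be the $r$-th derivative along the geodesic with initial velocity $u$. The *atoms* are the functions
$$\mathcal G=\{\omega\mapsto D_r\varphi_\omega(x)[u]:\ 0\le r\le2,\ x\in\mathcal X,\ |u|=1\}.$$
A *mixture of weight $W$* is an integral of atoms against a complex measure of total variation at most $W$. Let $\|K^{(r,r')}(x,x')\|$ be the largest modulus of the inner product between an atom of order $r$ at $x$ and one of order $r'$ at $x'$.

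The kernel is **admissible**, with parameters $s\ge1$, $0<\varepsilon\le1\le B$ and $\Delta>2$, if:

1. $|K(x,x')|\le1-\varepsilon\min(d_H(x,x'),1)^2$ for all $x,x'$.
2. For $r\le1$ and $r'\le2$, the quantity $\|K^{(r,r')}(x,x')\|$ is at most $B$ everywhere, and at most $\varepsilon/(100Bs)$ when $d_H(x,x')\ge\Delta/2$.

Up to constants, these are the curvature, boundedness and decay conditions of [1]–[3], written with geodesic derivatives.

Put $\tau=10^{-5}\varepsilon/(B\sqrt s)$. For $0<\alpha\le1$, the features satisfy **(F$_\alpha$)**, with parameters $L\ge1$ and $N\ge2$, if there is an event $\Omega_0$ such that:

1. Every atom $g$ satisfies $\mathbb E\exp\big((|g|1_{\Omega_0}/L)^\alpha\big)\le2$ and $\|g1_{\Omega_0^c}\|\le\tau$.
2. For $0<\zeta\le1$, the family $\{g1_{\Omega_0}:g\in\mathcal G\}$ contains a $\zeta$-net, in the uniform norm, with at most $(N/\zeta)^{4d}$ elements.

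The second condition follows from a Lipschitz bound for $(x,u)\mapsto D_r\varphi_\omega(x)[u]$ on $\Omega_0$. Suprema over directions, third derivatives and the size of $\mathcal X$ then enter only through $\log N$. For Gaussian Fourier features, $|D_2\varphi_\omega[u]|=\langle\omega,u\rangle^2$. Its supremum over $u$ is about $d$, whereas $L$ is an absolute constant.

**Measuring the error.** Let $X=\{x_j\}$ be a nonempty $\Delta$-separated set of at most $s$ points. Let $U_j$ be the unit Fisher ball at $x_j$, and let $t(x)=\min(d_H(x,X),1)$. For $x\in U_j$, let $\log_jx$ be the tangent vector, of length $d_H(x_j,x)$, of a measurably chosen minimising geodesic from $x_j$ to $x$. Define
$$\|\nu\|_X=\sum_j|\nu(U_j)|+\sum_j\Big|\int_{U_j}\log_jx\,d\nu\Big|+\int t^2d|\nu|,$$
$$\sigma_X(\mu)=\int t^2d|\mu|+\sum_j\big(|\mu|(U_j)-|\mu(U_j)|\big).$$
The first quantity is a norm. The second vanishes when $\mu$ is supported on $X$.

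## III. RESULTS

Throughout, $\bar s=2s(LB/\varepsilon)^2$ and $0<\rho<1$.

**Theorem 1.** *Suppose that $K$ is admissible, that (F$_1$) holds, and that*
$$m\ge C\,\bar s\log^2(\bar s)\,\big[d\log(\bar s)\log(N\bar s)+\log(2/\rho)\big]. \tag{2}$$
*With probability at least $1-\rho$, the following holds for all sets $X$ as above, all measures $\mu$, all $\|w\|_2\le\delta$ and all $\lambda>0$. Every solution of (1) satisfies*
$$\|\hat\mu-\mu\|_X\le\frac{CB}{\varepsilon}\Big(\sigma_X(\mu)+\frac{\delta^2}{\lambda}+s\lambda\Big). \tag{3}$$
*Moreover, every measure supported on $X$ is the unique solution of its noiseless problem. If the exponential moment bound is replaced by $|g|\le L$ on $\Omega_0$, the factor $\log^2(\bar s)$ can be dropped.*

Take $\mu=\sum_ja_j\delta_{x_j}$ and $\lambda=\delta/\sqrt s$. Moving the mass of each $U_j$ to $x_j$ and deleting the rest costs $\int t^2d|\hat\mu|$. With $\mathcal T_{d_H}$ the partial transport distance used in [1], (3) therefore gives
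$$\mathcal T_{d_H}^2\Big(|\hat\mu|,\sum_j|\hat\mu|(U_j)\delta_{x_j}\Big)+\sum_j|\hat\mu(U_j)-a_j|+\sum_j\Big|\int_{U_j}\log_jx\,d\hat\mu\Big|\le\frac{CB}{\varepsilon}\sqrt s\,\delta .$$
The first term is the quantity controlled in [1, Thm. 2]. The third shows that local first moments converge at rate $\delta$, while the transport bound alone gives $\sqrt\delta$. For positive $\mu$ we have $\sigma_X(\mu)=\int t^2d\mu$. A cloud of small width $r$ around $x_j$ thus contributes at most $r^2$ times its mass.

For Fourier features, the size of the domain replaces $N$.

**Theorem 2.** *Let $\varphi_\omega(x)=e^{i\langle\omega,x\rangle}$, where $\omega$ is symmetric, $\mathbb E\omega\omega^\top=I$, and $\mathbb E\exp(\langle\omega,u\rangle^2/L)\le2$ for all unit $u$. Let $\mathcal X$ be a convex body, or a flat torus with a fundamental domain, contained in a ball of radius $R\ge2$. If $K$ is admissible, the conclusions of Theorem 1 hold under (2) with $N=R$.*

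| | Discrete Fourier | Gaussian Fourier | Laplace |
|---|---|---|---|
| $\Delta$ in [1], [3] | $\sqrt d\,s^{1/4}$ | $\sqrt{\log s}$ | $d+\log(ds)$ |
| $\Delta$ here | $s^{1/4}$ | $\sqrt{\log 2s}$ | $\log 2s$ |
| $m$ in [1] | $sd^3$ | $sd^3$ | $sd^7$ for fixed $A$ |
| $m$ here | $sd$ | $sd$ | $A^5sd$ |

**TABLE I.** The three models of [1], verified in Section V. Separations are given up to constants, and sample sizes up to logarithmic factors. In the Laplace model, $A=\sup_{x,\omega}|\varphi_\omega(x)|^2$. This factor grows exponentially with the Fisher diameter of the domain, and neither analysis removes it.

The next result shows that subexponential tails are the threshold for linear dependence on $d$.

**Theorem 3.** *Let $0<\alpha<1$.*

*(a) If $K$ is admissible and (F$_\alpha$) holds, the conclusions of Theorem 1 hold when*
$$m\ge C_\alpha\,\bar s\,\big[d\log(N\bar s)+\log(2/\rho)\big]^{1/\alpha}\log^{1+2/\alpha}(2m).$$

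*(b) For all $s\ge1$ and $d\ge d_0(\alpha)$, there are features satisfying the assumptions of (a), with $L,B,1/\varepsilon\le C_\alpha$ and $\log N\le C_\alpha\log(2sd)$, and a $\Delta$-separated sum $\mu$ of $s$ unit masses, with the following property. If $m\le c_\alpha sd^{1/\alpha}$, then with probability at least $0.9$, for $w=0$ and every $\lambda$, every solution of (1) has $\|\hat\mu-\mu\|_X\ge s/2$.*

Finally, two standard arguments give lower bounds for every operator.

**Theorem 4.** *Let $\Phi$ be defined by any $m$ continuous features.*

*(a) Suppose $\mathcal X$ has $s$ interior points more than $\Delta$ apart. If $\Phi$ is injective on $\Delta$-separated $s$-sparse measures, then $2m\ge s(d+2)$.*

*(b) Suppose $\mathcal X$ has a $\Delta$-separated subset of size $P$, and $s\ge2$. If the noiseless problem recovers all $\Delta$-separated measures with at most $s$ spikes, then $m\ge cs\log(P/2s)$.*

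For the Gaussian model on a ball of radius $R$, we may take $P\ge(R/\Delta)^d$. Suppose $s\ge2$ and the ball has $s$ points as in (a). At fixed $\rho$, Theorem 2 is then optimal within a factor $O(\log^4s)$, whatever the values of $d$ and $R$.

## IV. PROOFS OF THE UPPER BOUNDS

### A. The limit operator

**Lemma 1.** *Let $K$ be admissible, let $\mu,\hat\mu$ be any measures, and put $\nu=\hat\mu-\mu$. Then $F_\nu$ is a mixture of weight $2\|\nu\|_X$, and*
$$\frac{\varepsilon}{16B}\|\nu\|_X\le|\hat\mu|(\mathcal X)-|\mu|(\mathcal X)+3\sigma_X(\mu)+3\sqrt s\,\|F_\nu\|. \tag{4}$$

*Proof.* Write $z_j=\nu(U_j)$, $v_j=\int_{U_j}\log_jx\,d\nu$, $Q=\int t^2d|\nu|$, $E=\|\nu\|_X$ and $h=\varepsilon/(100B)$. Taylor's formula along the geodesics in each $U_j$ gives
$$F_\nu=\sum_j\big(z_j\varphi(x_j)+D_1\varphi(x_j)[v_j]\big)+G.$$
Here $G$ collects the second-order remainders and the mass outside the balls, so it is a mixture of weight $Q$. Splitting each $v_j$ into real and imaginary parts proves the first claim.

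Let $j(x)$ index a spike nearest to $x$, and assign each atom to the spike nearest to the mass that produced it. An atom assigned to $j$ lies at distance at least $\Delta/2$ from every other spike.

Consider $q=\sum_jq_j$, where $q_j=\beta_j\varphi(x_j)+D_1\varphi(x_j)[w_j]$ and $|\beta_j|,|w_j|\le1$. Each $q_j$ is a mixture of weight $3$. Since $K$ is real and $K(x,x)=1$, the function $\varphi(x_j)$ and its derivatives in an orthonormal frame are orthonormal. Admissibility gives
$$\|q\|^2\le2s+9hs\le4s.$$
In $\mathbb E[\bar qF_\nu]$, the terms pairing $q_i$ with atoms assigned to $j\ne i$ total at most $6hE$ in modulus.

First choose $\beta_j$ and $w_j$ aligned with $z_j$ and $v_j$. Then
$$\sum_j(|z_j|+|v_j|)\le2\sqrt s\|F_\nu\|+3BQ+6hE,$$
and hence
$$E\le4\sqrt s\|F_\nu\|+8BQ. \tag{5}$$

Next choose $w_j=0$ and $|\beta_j|=1$ with $\mu(U_j)=\beta_j|\mu(U_j)|$. The function $\eta(x)=\bar\beta_{j(x)}K(x_{j(x)},x)$ satisfies
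$$|\eta|\le1-\varepsilon t^2,\qquad \Big|\int\eta\,d\nu\Big|\le2\sqrt s\|F_\nu\|+6hE.$$
We also have $0\le1-K(x,x')=\frac12\|\varphi(x)-\varphi(x')\|^2\le\frac12d_H(x,x')^2$. Therefore
$$|\mu|(\mathcal X)-\operatorname{Re}\!\int\eta\,d\mu\le2\sigma_X(\mu),\qquad \varepsilon\!\int t^2d|\hat\mu|\le|\hat\mu|(\mathcal X)-\operatorname{Re}\!\int\eta\,d\hat\mu .$$
Since $Q\le\int t^2d|\hat\mu|+\sigma_X(\mu)$, these inequalities give
$$\varepsilon Q\le|\hat\mu|(\mathcal X)-|\mu|(\mathcal X)+3\sigma_X(\mu)+2\sqrt s\|F_\nu\|+6hE.$$
Combine this with (5) and use $6h\le\varepsilon/(16B)$. ∎

### B. Bounded functions

With a squared logarithm, the next lemma follows from [10]. We give a direct proof, which combines the level sets of [13], [14] with the use of multiplicative weights for covering, as in [15].

**Lemma 2.** *Let $\mathcal G_0$ contain at most $e^H$ functions bounded by $T\ge1$, where $H\ge1$, and let $0<\tau\le1$. If*
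$$m\ge C(T/\tau)^2\big[H\log(2T/\tau)+\log(2/\rho)\big], \tag{6}$$
*then with probability at least $1-\rho/2$, every mixture $F$ of $\mathcal G_0$ of weight $1$ satisfies $\|F\|\le17\|F\|_m+\tau$.*

*Proof.* Rescale to $T=1$. It suffices to prove $\|F\|^2\le288\|F\|_m^2+C\tau^2$ for $\tau\le1/2$, and then decrease $\tau$ by a constant factor. Treating real and imaginary parts separately, and replacing the class by $\{0,\pm\operatorname{Re}g,\pm\operatorname{Im}g\}$, we may assume that $F=\sum_g\pi_gg$ is a real convex combination.

*Encoding.* Add an independent sample $\omega_1',\dots,\omega_m'$, with empirical norm $\|\cdot\|_{m'}$, and fix all $2m$ points. Let $\gamma_l=2^{-l}$ for $0\le l\le J$, where $\tau/2<\gamma_J\le\tau$. Start from the uniform distribution $p$ on the class, and write $F_p=\sum_gp_gg$.

In stage $l$, as long as one of the $2m$ points has $|F(\omega)-F_p(\omega)|>\gamma_l$, multiply $p_g$ by $e^{\pm\gamma_lg(\omega)}$ and renormalise. The sign is that of $F(\omega)-F_p(\omega)$. By Hoeffding's lemma, this decreases the relative entropy $\mathrm{KL}(\pi\|p)$ by at least $\gamma_l^2/2$. If $M_l$ is the multiset of signed points used in stage $l$, then
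$$\sum_l\gamma_l^2|M_l|\le CH. \tag{7}$$
Let $A_l$ be the set of points where $|F_p|\ge2\gamma_l$ at the end of stage $l$. It is determined by $(M_0,\dots,M_l)$, and $\{|F|\ge3\gamma_l\}\subset A_l\subset\{|F|\ge\gamma_l\}$. At each of the $2m$ points, therefore,
$$F^2\le36\sum_l\gamma_l^21_{A_l}+9\tau^2,\qquad \sum_l\gamma_l^21_{A_l}\le\tfrac43F^2. \tag{8}$$

*Union bound.* Swap each pair $(\omega_k,\omega_k')$ independently with probability $1/2$. For a fixed set of points, let $a$ and $a'$ count its elements in the first and second samples. Checking one pair at a time gives $\mathbb Ee^{(a'-3a)/2}\le1$. Thus $\mathbb P(a'>3a+2x)\le e^{-x}$.

Summing over all multisets of the $4m$ signed points gives $\sum_M\tau^{2|M|}=(1-\tau^2)^{-4m}\le e^{8m\tau^2}$. To the sequence $(M_0,\dots,M_l)$ assign
$$x_l=\sum_{i\le l}\big(2|M_i|\log(1/\tau)+8m\tau^2+\log2\big)+\log(4/\rho).$$
With probability at least $1-\rho/4$, the inequality $a'\le3a+2x_l$ holds for every such sequence. By (6) and (7), the sequences arising from any $F$ satisfy $\sum_l\gamma_l^2x_l\le Cm\tau^2$. Now (8) gives, for all $F$,
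$$\|F\|_{m'}^2\le144\|F\|_m^2+C_1\tau^2, \tag{9}$$
with an absolute constant $C_1\ge1$.

*Removing the second sample.* Suppose some $F$ has $\|F\|^2>288\|F\|_m^2+2C_1\tau^2$. Conditionally on the first sample, Chebyshev's inequality gives $\|F\|_{m'}^2\ge\|F\|^2/2$ with probability at least $1-4/(m\|F\|^2)\ge1/2$. In that case (9) fails. So such an $F$ exists with probability at most $\rho/2$. ∎

### C. Unbounded functions

A two-sided comparison of $\|\cdot\|$ and $\|\cdot\|_m$ on atoms is false at our sample size. For Gaussian Fourier features, the second-order atom in the direction $\omega_1/|\omega_1|$ has $\|g\|_m^2\gtrsim d^2/m$. For the lower bound, however, large values enter only through their empirical $L^1$ norm.

**Lemma 3.** *Assume the conclusion of Lemma 2. Suppose that each $g$ in some family has an associated $g_0\in\mathcal G_0$ and a function $g^\sharp$ with*
$$\|g-g_0\|\le3\tau,\qquad\|g1_{\Omega_0}-g_0-g^\sharp\|_m\le\tau,\qquad\frac1m\sum_k|g^\sharp(\omega_k)|\le\frac{\tau^2}{2T}.$$
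*Then every mixture $F$ of this family of weight $1$ satisfies $\|F\|\le17\|F\|_m+38\tau$.*

*Proof.* Form $F_0$ and $F^\sharp$ with the same coefficients as $F$. The three bounds pass to mixtures. Since $|F_0|\le T$, we have pointwise
$$|F_0|^2\le|F_0+F^\sharp|^2+2T|F^\sharp|.$$
Hence $\|F_0\|_m\le\|F_0+F^\sharp\|_m+\tau\le\|F\|_m+2\tau$. Finally, $\|F\|\le\|F_0\|+3\tau\le17\|F_0\|_m+4\tau$. ∎

**Lemma 4.** *Consider at most $e^H$ functions $b$ with $\mathbb E\exp((|b|/L)^\alpha)\le2$, where $0<\alpha\le1$. Put $b^\sharp=b1_{\{|b|>T\}}$ and $p=2e^{-(T/L)^\alpha/2}$. Then $\|b^\sharp\|^2\le C_\alpha L^2p$. With probability at least $1-\rho/4$, all these functions satisfy*
$$\sum_k|b^\sharp(\omega_k)|\le L\big(2mp+2H+2\log(4/\rho)\big)^{1/\alpha}.$$

*Proof.* Put $Y=|b^\sharp|/L$. Then $\mathbb E[e^{Y^\alpha/2}1_{\{Y>0\}}]\le p$. The first claim follows from $y^2\le C_\alpha e^{y^\alpha/2}$. Also $\mathbb Ee^{Y^\alpha/2}\le e^p$, so Markov's inequality and a union bound give
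$$\sum_kY_k^\alpha\le2mp+2H+2\log(4/\rho).$$
Conclude with $\sum_kY_k\le(\sum_kY_k^\alpha)^{1/\alpha}$. ∎

### D. Proofs of Theorems 1, 2 and 3(a)

In each case we show that, with probability at least $1-\rho$,
$$\|F\|\le17\|F\|_m+152\,\tau W\quad\text{for every mixture }F\text{ of }\mathcal G\text{ of weight }W. \tag{10}$$

*Theorem 1.* Take the $\tau$-net provided by (F$_1$), so that $H=4d\log(N/\tau)$. Set $T=8L\log(L/\tau)$, which gives $p=2(\tau/L)^4$. Condition (2) implies (6). Together with Lemma 4, it also gives, for every net element $b$,
$$\|b^\sharp\|\le\tau,\qquad \frac1m\sum_k|b^\sharp(\omega_k)|\le\frac{\tau^2}{2T}. \tag{11}$$
For an atom $g$, let $b$ be a net element within $\tau$ of $g1_{\Omega_0}$. Lemma 3 applies with $g_0=b-b^\sharp$ and $g^\sharp=b^\sharp$. In the bounded case, take $T=L$ and $g^\sharp=0$.

*Theorem 3(a).* Use the same argument with $T=L(2\log2m)^{1/\alpha}$, so that $p=1/m$. The assumed bound on $m$ implies (6) and, through Lemma 4, (11).

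*Theorem 2.* Let $\mathcal U$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Every unit vector is a combination of elements of $\mathcal U$ of weight $2$. Each atom is therefore a mixture of weight $4$ of functions $e^{i\langle\omega,x\rangle}b(\omega)$, where
$$b\in\{1,\ \langle\omega,u\rangle,\ \langle\omega,u\rangle\langle\omega,u'\rangle:\ u,u'\in\mathcal U\}.$$
There are at most $31^d$ such functions $b$. Each satisfies $\mathbb Ee^{|b|/L}\le2$, by the Cauchy–Schwarz and Jensen inequalities. Thus (11) holds with $T=8L\log(L/\tau)$.

A Chernoff bound and a union bound over $\mathcal U$ give $\|\langle\cdot,v\rangle\|_m\le C\sqrt L|v|$ for all $v$, with probability at least $1-\rho/4$. Take a net of $\mathcal X$ of radius $c\tau/(T\sqrt L)$, and let $x'$ be the net point nearest to $x$. For $g=e^{i\langle\omega,x\rangle}b$, set
$$g_0=e^{i\langle\omega,x'\rangle}(b-b^\sharp),\qquad g^\sharp=e^{i\langle\omega,x\rangle}b^\sharp.$$
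The remainder $g-g_0-g^\sharp$ is bounded by $T|\langle\omega,x-x'\rangle|$, so both of its norms are at most $\tau$. The family of all $g_0$ has $H\le Cd\log(R\bar s)$. Lemmas 2 and 3, with $\Omega_0$ the whole space, give (10).

*Conclusion.* The event (10) does not depend on $X$ or $\mu$. Insert it into (4), with $W=2\|\nu\|_X$. By the choice of $\tau$,
$$\frac{\varepsilon}{32B}\|\nu\|_X\le|\hat\mu|(\mathcal X)-|\mu|(\mathcal X)+3\sigma_X(\mu)+51\sqrt s\,\|\Phi\nu\|_2. \tag{12}$$
This proves uniqueness in the noiseless problem.

For (1), put $e=\|\Phi\hat\mu-y\|_2$. Optimality gives $|\hat\mu|(\mathcal X)-|\mu|(\mathcal X)\le(\delta^2-e^2)/(2\lambda)$, and we have $\|\Phi\nu\|_2\le e+\delta$. Maximising the resulting bound in (12) over $e$ proves (3). ∎

## V. THE THREE EXAMPLES

In each model there are coordinates in which the Fisher metric is Euclidean and $K(x,x')=\prod_i\kappa(z_i)$, where $z=x-x'$. On the torus, $z$ is the representative closest to zero. Suppose that
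$$|\kappa|\le\beta,\qquad|\kappa'(z)|\le C\min(|z|,1)\beta(z),\qquad|\kappa''|,|\kappa'''|\le C\beta.$$
Put $n=\sum_i\min(z_i^2,1)$. Leibniz's rule and the Cauchy–Schwarz inequality give, for $r+r'\le3$,
$$\|K^{(r,r')}(x,x')\|\le C(1+n)^{3/2}\prod_i\beta(z_i). \tag{13}$$
Indeed, a derivative acting alone on a coordinate contributes at most $C\sqrt n$ after summation. Two or three derivatives acting on the same coordinate contribute at most $C$.

In each case below, $\prod_i\beta(z_i)\le e^{-cn}$. Since $n\ge\min(|z|^2,1)$, both $\varepsilon$ and $B$ are absolute constants.

**Discrete Fourier.** The one-dimensional factor is the Jackson kernel $(\sin(M\pi x)/(M\sin\pi x))^4$, where $M=f_c/2+1\ge2$ is an integer. Fisher coordinates rescale $x$ by a factor comparable to $f_c$. The standard bounds for the Dirichlet kernel and its derivatives allow $\beta(z)=(1+cz^2)^{-2}$.

The inequality $1+a\ge(1+a/2)(1+\min(a,1)/3)$, valid for $a\ge0$, gives $\prod_i\beta(z_i)\le Ce^{-cn}(1+|z|)^{-4}$. By (13), $\Delta=Cs^{1/4}$ suffices. The rescaled frequency has independent, symmetric coordinates bounded by an absolute constant. Theorem 2 applies with $L=C$ and $R=Cf_c\sqrt d$.

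**Gaussian Fourier.** Here $\kappa(z)=e^{-z^2/2}$, and we take $\beta(z)=e^{-z^2/4}$. By (13), $\Delta=C\sqrt{\log2s}$ suffices. Theorem 2 applies with $L=C$.

**Laplace.** The features are $\prod_i\sqrt{1+x_i/\alpha_i}\,e^{-\omega_ix_i}$ for $x_i\ge0$, where the $\xi_i=2\alpha_i\omega_i$ are independent standard exponentials. The Fisher coordinates are $\theta_i=\frac12\log(1+x_i/\alpha_i)$. We take a compact convex domain in these coordinates, so that $A=\max\prod_ie^{2\theta_i}$.

Here $\kappa=\beta=\operatorname{sech}$, and $\prod_i\beta(z_i)\le Ce^{-cn-c|z|}$. Thus $\Delta=C\log2s$ suffices.

To check (F$_1$), put $S=\sum_iu_i(1-e^{2\theta_i}\xi_i)$. The atoms are
$$\varphi,\qquad\varphi S,\qquad\varphi\Big(S^2-2\sum_iu_i^2e^{2\theta_i}\xi_i\Big),$$
with $0\le\varphi\le\sqrt A$. Let $\Omega_0=\{\max_i\xi_i\le\ell\}$, where $\ell=C\log(2sdA)$.

Conditionally on $\Omega_0$, the $\xi_i$ are independent and bounded. The conditional mean of $S$ has modulus at most $CA$, because $\sum_i(e^{2\theta_i}-1)\le A$. By Hoeffding's inequality, $S$ is conditionally subgaussian with scale $CA\ell$. Hence $L=CA^{5/2}\ell^2$ works.

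Every atom has $L^4$ norm at most $CA^{5/2}$, so $\|g1_{\Omega_0^c}\|\le CA^{5/2}(de^{-\ell})^{1/4}\le\tau$. On $\Omega_0$ the atoms are Lipschitz in $(\theta,u)$, with a constant polynomial in $d$, $A$ and $\ell$. Therefore $\log N\le C\ell$, and Theorem 1 gives the entry in Table I.

## VI. PROOFS OF THE LOWER BOUNDS

### A. Theorem 3(b)

As in the finite-dimensional counterexample of [12], large feature values let a competing measure fit the samples cheaply.

*The features.* Let $\mathcal Y\subset\mathbb S^{d-1}$ be the cap of angular radius $\pi/8$ about a point $v_0$, and let $\mathcal X=\mathbb T\times\mathcal Y$. Put $\chi(z)=c_\alpha(1+z^2)^{1/\alpha}$, normalised to have Gaussian $L^2$ norm one. Define
$$\varphi_{(k,\xi)}(x,v)=e^{2\pi ikx}\chi(\langle\xi,v\rangle).$$
Here $\xi\sim\mathcal N(0,I_d)$, and $k$ is an independent Jackson frequency with cutoff $f_c$ equal to a large constant times $s^2d^{2/\alpha}$, rounded up to an even integer.

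*The assumptions hold.* If $\chi_n$ are the Hermite coefficients of $\chi$, the kernel is the Jackson kernel multiplied by
$$\sum_n\chi_n^2\langle v,v'\rangle^n\in\big[0,\ 1-(1-\chi_0^2)(1-\langle v,v'\rangle)\big].$$
The Fisher metric is the product of a flat metric and a multiple of the round metric, with multiplier depending only on $\alpha$. This gives the first admissibility condition.

For the second, apply Leibniz's rule. The spherical factors are bounded by $C_\alpha$, and the Jackson factors decay as the inverse fourth power of the distance. Since $\mathcal Y$ has bounded diameter, $\Delta=C_\alpha s^{1/4}$ suffices.

Each atom is bounded by $C_\alpha(1+|Z|+|Z'|)^{2/\alpha}$ for two standard Gaussians $Z,Z'$. Thus (F$_\alpha$) holds with $L=C_\alpha$ and $\Omega_0=\{|\xi|\le C_\alpha\sqrt{d\log2s}\}$. On this event the Lipschitz constants are polynomial in $s$ and $d$, so $\log N\le C_\alpha\log(2sd)$.

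*Recovery fails.* The measure $\mu=\sum_{j=1}^s\delta_{(j/s,v_0)}$ is $\Delta$-separated for large $d$, and
$$F_\mu(k,\xi)=s\,1_{\{s\mid k\}}\,\chi(\langle\xi,v_0\rangle).$$
Each frequency has probability at most $C/f_c$. Hence $\mathbb P(s\mid k)\le C/s$ and $\mathbb E|F_\mu|\le C$. For $m\le sd^{1/\alpha}$ and large $d$, the following hold together with probability at least $0.9$:

- The frequencies $k_1,\dots,k_m$ are distinct. This fails with probability at most $Cm^2/f_c$.
- For each $l$ with $s\mid k_l$, some $v_l\in\mathcal Y$ has $\langle\xi_l,v_l\rangle\ge\sqrt d/4$. To find it, tilt $v_0$ by $\pi/8$ towards $\xi_l$. This fails with probability at most $C(m/s)e^{-cd}$.
- $\sum_l|F_\mu(\omega_l)|\le Cm$, by Markov's inequality.

On this event, define
$$\mu'=\sum_{l:\,s\mid k_l}\frac{F_\mu(\omega_l)}{\chi(\langle\xi_l,v_l\rangle)}\,\big(e^{-2\pi ik_lx}dx\big)\otimes\delta_{v_l}.$$
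Orthogonality of the characters gives $\Phi\mu'=\Phi\mu$. Moreover $|\mu'|(\mathcal X)\le C_\alpha md^{-1/\alpha}$, which is at most $s/2$ when $m\le c_\alpha sd^{1/\alpha}$. Every solution of (1) with $w=0$ then has total variation at most $s/2$. Hence $\sum_j|\hat\mu(U_j)-1|\ge s/2$. ∎

### B. Theorem 4

(a) Let the positions vary in small disjoint neighbourhoods of the given points, and let the amplitudes vary in $\mathbb C\setminus\{0\}$. Then $\Phi$ gives a continuous injection from an open subset of $\mathbb R^{s(d+2)}$ into $\mathbb R^{2m}$. Invariance of domain gives the claim.

(b) We use [16, Thm. 10.11]: if a real $M\times P$ matrix recovers every $2k$-sparse vector by $\ell^1$ minimisation, then $M\ge k\log(P/4k)/\log9$. Apply this with $M=2m$ and $k=\lfloor s/2\rfloor$ to the real and imaginary parts of $\Phi$, restricted to real measures on the separated set. ∎

## REFERENCES

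[1] C. Poon, N. Keriven and G. Peyré, extended abstract on compressed sensing off-the-grid under the Fisher metric (the source paper).

[2] C. Poon, N. Keriven and G. Peyré, "Support localization and the Fisher metric for off-the-grid sparse regularization," *AISTATS*, 2019.

[3] C. Poon, N. Keriven and G. Peyré, "The geometry of off-the-grid compressed sensing," *Found. Comput. Math.*, 2023; arXiv:1802.08464.

[4] E. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, 2014.

[5] G. Tang, B. Bhaskar, P. Shah and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, 2013.

[6] Y. De Castro, R. Gribonval and N. Jouvin, "Effective regions and kernels in continuous sparse regularisation, with application to sketched mixtures," preprint, 2025.

[7] R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin, "Statistical learning guarantees for compressive clustering and compressive mixture modeling," arXiv:2004.08085.

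[8] A. Belhadji and R. Gribonval, "Revisiting RIP guarantees for sketching operators on mixture models," arXiv:2312.05573.

[9] M. Rudelson and S. Zhou, "Reconstruction from anisotropic random measurements," *IEEE Trans. Inf. Theory*, 2013.

[10] S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, 2021.

[11] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, 2016.

[12] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, 2017.

[13] J. Bourgain, "An improved estimate in the restricted isometry problem," *Geometric Aspects of Functional Analysis*, 2014.

[14] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," *SODA*, 2016.

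[15] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, 2002.

[16] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
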